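# Faces of Semialgebraic Limits of Spectrahedra: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramana and Goldman described the faces of a spectrahedron by null spaces and deduced that they are exposed. We extend both conclusions to every semialgebraic convex body that can be approximated by spectrahedra of size $n$ with error $e^{-c\sqrt n}$, for some $c>2\pi$ and infinitely many $n$. Null spaces are replaced by their asymptotic versions. The constant $2\pi$ is optimal in every dimension $m\ge2$, and exposedness also follows when the approximants are rigidly convex of degree $n$.

In the plane, we refine the bound by counting edges and give a matching construction for rounded polygons. In particular, the least error for the rounded square of Ramana and Goldman is $e^{-(\pi+o(1))\sqrt n}$.

**Key words:** Spectrahedra, exposed faces, hyperbolic polynomials, Loewner matrices.

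## 1. Introduction and Motivation

A *pencil of size $n$* is an affine map $Q$ from $\mathbb R^m$ to the space $\mathcal S_n$ of real symmetric $n\times n$ matrices. Its *spectrahedron* is $\{x\mid Q(x)\succeq0\}$. Ramana and Goldman [13, Theorem 1 and Corollary 1] proved that the minimal face of a point $\bar x$ consists of those points $z$ of the spectrahedron with $\operatorname{Null}Q(z)\supset\operatorname{Null}Q(\bar x)$, and that every face is exposed. They concluded that a square with rounded corners is not a spectrahedron.

Every convex body is a limit of polytopes, so this theorem cannot pass to arbitrary limits. We find how fast the convergence must be for it to pass to a semialgebraic limit.

DEFINITION 1. A *body* is a compact convex set $C\subset\mathbb R^m$ with the origin in its interior. An *$\epsilon$-approximation* of $C$ is a set $G$ with
$$C\subset G\subset(1+\epsilon)C .$$
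We write $n_C(\epsilon)$ for the least size of a pencil whose spectrahedron is an $\epsilon$-approximation of $C$.

No lifting variables are allowed. Using the Hausdorff distance instead would change $\epsilon$ only by a factor depending on $C$.

### 1.1. BACKGROUND

Renegar [15] extended exposedness to hyperbolicity cones, a class recently announced to be strictly larger than that of spectrahedral cones [12]. Lourenço, Roshchina and Saunderson [8] strengthened his conclusion to amenability. Netzer, Plaumann and Schweighofer [10] proved exposedness for sets with an exact Lasserre relaxation.

These theorems all assume an exact representation. Combined with compactness, [13] and [15] show that $n_C(\epsilon)\to\infty$ when $C$ has an unexposed face, but they give no rate. Raghavendra, Ryder, Srivastava and Weitz [14] obtained lower bounds for approximate representations by counting, as the dimension grows. Here the body is fixed and the obstruction is a single face.

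Our result weakens the hypothesis of the exposedness theorems of [13] and [15]. We do not claim amenability under the weaker hypothesis.

### 1.2. RELATIONS TO RATIONAL APPROXIMATION

Near an unexposed point, a planar semialgebraic body looks like $\{y\ge0,\ x\le y^\alpha\}$ with $0<\alpha<1$. Root-exponential rates for rational approximation of such powers go back to Newman [11], with sharp asymptotics due to Stahl [16]. The nodes in Lemma 2 are of the kind introduced by Ganelius [5].

Semidefinite approximations built from operator monotone functions appear in [3] and [4]. The error estimate in Lemma 5 is a form of a bound of Beckermann, Bisch and Luce [1, Theorem 2.1].

Lower bounds for rational functions do not apply directly, because the boundary of a spectrahedron is an algebraic curve of arbitrary genus. Lemma 1 bridges this gap. It is an analogue, for eigenvalues of pencils, of the classical rank bound for the Loewner matrices [9] of a rational function.

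### 1.3. NOTATION

Throughout, $\ell=\log(1/\epsilon)$. The letters $c,K$ denote positive constants that may change from line to line. They never depend on $\epsilon$ or on the approximating pencil.

The gauge of a body $C$ is $\gamma_C$. For $\bar x\in C$, the minimal face is $F_C(\bar x)$. The smallest exposed face containing $\bar x$ is $E_C(\bar x)$; it consists of the points of $C$ that lie on every supporting hyperplane through $\bar x$. An *edge* is a one-dimensional face.

The all-ones matrix is $J$, and $\circ$ is the entrywise product. Given distinct *nodes* $t_1,\dots,t_q>0$, the *Loewner matrix* $L_f$ has entries $(f(t_i)-f(t_j))/(t_i-t_j)$, with $f'(t_i)$ on the diagonal. We put
$$\Pi(w)=\prod_j\frac{\sqrt{t_j}-w}{\sqrt{t_j}+w},\qquad b(t)=|\Pi(\sqrt t)|,\qquad b_i=\prod_{j\ne i}\frac{|\sqrt{t_j}-\sqrt{t_i}|}{\sqrt{t_j}+\sqrt{t_i}} .$$

Finally, $\mathcal R$ is the class of finite-valued functions
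$$R(t)=\int_0^\infty\frac{t}{s+t}\,\varphi(s)\,\frac{ds}{s}\qquad(t\ge0)$$
with a positive continuous *density* $\varphi$. They are increasing and concave.

### 1.4. PRELIMINARIES

We use the following standard facts.

- A spectrahedron with the origin in its interior has a *monic* pencil, meaning $Q(0)=I$, of no greater size [13, Corollary 5]. If this spectrahedron $G$ is an $\epsilon$-approximation of $C$, then
$$\gamma_G(x)=\lambda_{\max}(I-Q(x)),\qquad \gamma_G\le\gamma_C\le(1+\epsilon)\gamma_G .$$
Moreover $0\preceq Q(x)\preceq KI$ on $C$, with $K$ depending only on $C$.

- A set is *rigidly convex of degree $n$* if it equals $\{x\mid p(tx)\ne0\text{ for }0\le t<1\}$, where $p$ is a real polynomial of degree $n$, $p(0)=1$, and $p$ has only real zeros on each real line through the origin. These sets are the affine sections of hyperbolicity cones through an interior point. In the plane, such a set is a spectrahedron of size $n$ (Helton and Vinnikov [6]).

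- A semialgebraic function of $t>0$ is given near $0$ by a convergent Puiseux series [2]. The boundary of a planar semialgebraic body consists of finitely many points, segments and analytic arcs of nonzero curvature.

- If $X,Y\succeq0$, then $X\circ Y\succeq0$. If moreover $X\succ0$ and $Y$ has positive diagonal, then $X\circ Y\succ0$ [7].

- Let $R$ be holomorphic off $(-\infty,0]$, real on $(0,\infty)$ and continuous up to both sides of the cut. Suppose $|R(t)|\le K(|t|^\alpha+|t|^{\alpha'})$ with $\alpha,\alpha'\in(0,1)$. If $\varphi(s)=\pi^{-1}\operatorname{Im}R(-s+i0)$ is positive, then $R\in\mathcal R$ with density $\varphi$. This is Cauchy's formula for $R(t)/t$.

### 1.5. BRIEF SUMMARY OF THE MAIN RESULTS

Section 2 shows that a semialgebraic body with an unexposed face satisfies
$$n_C(\epsilon)\ge\Big(\frac1{4\pi^2}-o(1)\Big)\log^2\frac1\epsilon ,$$
whatever the dimension and the order of contact at the face (Theorem 1). In the plane, the bound is multiplied by the number of edges with an unexposed endpoint. Below the threshold $1/4\pi^2$, the null-space formula for faces holds in the limit (Theorem 2).

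Section 3 constructs approximating pencils for all planar semialgebraic bodies (Theorem 3). This shows that the threshold is optimal and gives the exact constant for rounded polygons. It also gives a converse for planar bodies bounded by segments and positively curved arcs that meet suitably.

## 2. Faces of Limits of Spectrahedra

### 2.1. NULL VECTORS AND LOEWNER MATRICES

The argument of [13] uses the null space at one point. We compare null vectors at many points.

LEMMA 1. *Let $A,B\in\mathcal S_n$ be positive semidefinite with $B\neq0$, and put*
$$r(t)=\max\{s\mid A+tI-sB\succeq0\}\qquad(t>0).$$
*Suppose that $r$ is differentiable at the nodes $t_1,\dots,t_q$, that $L_r\succ0$, and that $L_r\succeq\kappa J$. Then $\mathbb R^n$ has a $q$-dimensional subspace on which $\kappa\,v^TBv\le v^Tv$.*

*Proof.* Let $v_i$ be a nonzero null vector of $M_i=A+t_iI-r(t_i)B$. Since $A+t_iI\succ0$, we may normalize it by $v_i^TBv_i=1$. From $v_i^T(M_i-M_j)v_j=0$ we get
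$$(t_i-t_j)\,v_i^Tv_j=(r(t_i)-r(t_j))\,v_i^TBv_j .$$
The function $v_i^T(A+tI)v_i-r(t)$ is nonnegative and vanishes at $t_i$, so $r'(t_i)=v_i^Tv_i$. With $V=[v_1,\dots,v_q]$, these identities say that
$$V^TV=L_r\circ(V^TBV).$$
The second factor is positive semidefinite with unit diagonal. Hence $V^TV\succ0$ and $V^TV\succeq\kappa V^TBV$. The range of $V$ is the required subspace. □

### 2.2. THREE ESTIMATES

To apply Lemma 1 we need many nodes at which $L_r$ is positive definite. We first choose the nodes.

LEMMA 2. *Let $q$ be sufficiently large and $\theta>0$. Let $t_j=\theta e^{2\pi\sqrt{\xi_j}}$, where $\xi_j\in[j-\frac12,j]$ for $j=1,\dots,q$. Then*

(a) $t_ib_i^2\ge\theta q^{-5}$ *for every $i$;*

(b) $t\,b(t)^2\le\theta q^5$ *for $0<t\le\theta e^{2\pi\sqrt q}/q$.*

*Proof.* Put $u_j=2\pi\sqrt{\xi_j}$ and $g(v)=\log\coth(|v|/4)$. Then
$$-\log b(\theta e^u)=\sum_jg(u-u_j),\qquad-\log b_i=\sum_{j\ne i}g(u_i-u_j).$$
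We have $\int_{\mathbb R}g=\pi^2$ and $g(v)\le\log(1+4/|v|)$, and $g(v)\le Ke^{-|v|/2}$ for $|v|\ge1$. In particular, $g_q=\min(g,\log q)$ has integral $\pi^2-O(1/q)$.

Fix $0\le u\le2\pi\sqrt q$ and let $\phi(\xi)=g_q(u-2\pi\sqrt\xi)$. Since $g_q$ is even,
$$\int_0^\infty\phi=\frac1{2\pi^2}\int_0^\infty v\,g_q(u-v)\,dv=\frac u2+O(1).$$
The function $\phi$ is unimodal, with total variation at most $2\log q$. Setting $\xi_j=j$ for $j>q$, we obtain
$$\Big|\sum_{j\ge1}\phi(\xi_j)-\frac u2\Big|\le2\log q+O(1).\tag{1}$$

The $u_j$ with $j\le q$ are at least $\pi/(2\sqrt q)$ apart, so $g=g_q$ at their nonzero differences. Thus (1), with $u=u_i$, gives (a).

Part (b) is trivial for $t\le\theta$. Otherwise $t=\theta e^u$ with $0\le u\le2\pi\sqrt q-\log q$. The terms of (1) with $j>q$ then sum to at most $\int_q^\infty\phi=O(1)$, and (b) follows from $g\ge g_q$. □

Next, a Puiseux series can be matched to any order by a member of $\mathcal R$.

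LEMMA 3. *Let $\rho$ be bounded on $[0,T]$ and given near $0$ by a Puiseux series with leading term $c_0t^\alpha$, where $c_0>0$ and $0<\alpha<1$. For every integer $M\ge1$ there is an $R\in\mathcal R$, with density $\varphi(s)\ge cs^\alpha$, such that $0\le R(t)-\rho(t)\le Kt^M$ on $[0,T]$.*

*Proof.* Choose $\alpha'\in(\alpha,1)$ with $\rho=c_0t^\alpha+O(t^{\alpha'})$. Let $R_0=c_0t^\alpha+K_0t^{\alpha'}$. Let $R_1$ be $K_0t^M$ plus the terms of the series with exponent below $M$. For large $K_0$, both functions majorize $\rho$ on $[0,T]$. On the slit plane,
$$|R_1-R_0|\le K(|t|^{\alpha'}+|t|^M).$$

Define
$$\chi(t)=\Big(1-\Big(\frac{\sqrt t}{1+\sqrt t}\Big)^{2M}\Big)^{2M}.$$
On the slit plane $\operatorname{Re}\sqrt t\ge0$, so $|\chi(t)|\le K\min(1,|t|^{-M})$. On the positive axis, $0\le\chi\le1$ and $\chi=1+O(t^M)$.

For $0<\eta<1$, set $R(t)=R_0(t)+(R_1(t)-R_0(t))\chi(t/\eta)$. On $[0,T]$ this is a convex combination of $R_0$ and $R_1$, and it equals $R_1+O(t^M)$. This gives the two inequalities.

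Treating $|t|\le\eta$ and $|t|\ge\eta$ separately, we find $|R-R_0|\le K\eta^{\alpha'-\alpha}|t|^\alpha$, with $K$ independent of $\eta$. Hence
$$\operatorname{Im}R(-s+i0)\ge(c_0\sin\pi\alpha-K\eta^{\alpha'-\alpha})s^\alpha .$$
Taking $\eta$ small finishes the proof. □

LEMMA 4. *Let $R\in\mathcal R$ have density $\varphi(s)\ge c_0s^\alpha$, where $c_0>0$ and $0<\alpha<1$. For any $q$ nodes in $(0,\tau]$,*
$$L_R\succeq\frac cq\operatorname{Diag}(b_i^2t_i^{\alpha-1})\qquad\text{and}\qquad L_R\succeq c\,(q^2\tau)^{\alpha-1}J,$$
*where $c$ depends only on $c_0$ and $\alpha$.*

*Proof.* The entries of $L_R$ are $\int_0^\infty\varphi(s)(s+t_i)^{-1}(s+t_j)^{-1}ds$. So for $\lambda\in\mathbb R^q$,
$$\lambda^TL_R\lambda\ge c_0\mathcal E,\qquad \mathcal E=\int_0^\infty s^\alpha\Big(\sum_j\frac{\lambda_j}{s+t_j}\Big)^2ds .$$

Put $f(w)=\sum_j\lambda_j/(t_j-w^2)$ and $h(w)=w^{\alpha+1/2}f(w)\Pi(w)$. The function $h$ is holomorphic for $\operatorname{Re}w>0$, continuous up to the imaginary axis, and $O(|w|^{\alpha-3/2})$ at infinity. Also $\int_{\mathbb R}|h(iu)|^2du=\mathcal E$. Cauchy's formula and the Cauchy–Schwarz inequality give
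$$|h(w)|^2\le\frac{\mathcal E}{4\pi\operatorname{Re}w}.\tag{2}$$
At $w=\sqrt{t_i}$ this reads $\lambda_i^2b_i^2t_i^{\alpha-1}\le4\mathcal E/\pi$. Summing over $i$ proves the first inequality.

On the right half of the circle $|w|=\omega:=2q\sqrt\tau$ we have $|\Pi|\ge1/3$. There (2) gives
$$|f(w)|\le K\sqrt{\mathcal E}\,\omega^{-\alpha-1}(\cos\arg w)^{-1/2},$$
and the last factor is integrable. As $f$ is even,
$$\Big|\sum_j\lambda_j\Big|=\frac1{2\pi}\Big|\oint_{|w|=\omega}wf(w)\,dw\Big|\le K\omega^{1-\alpha}\sqrt{\mathcal E}.$$
This proves the second inequality. □

### 2.3. THE COST OF AN UNEXPOSED FACE

THEOREM 1. *Let $C\subset\mathbb R^m$ be a semialgebraic body with an unexposed face. If $m=2$, let $k\geq1$ be the number of edges having an unexposed endpoint. If $m\ge3$, let $k=1$. Then*
$$\liminf_{\epsilon\to0}\frac{n_C(\epsilon)}{\log^2(1/\epsilon)}\ge\frac k{4\pi^2}.$$
*The same bound holds for the least degree of a rigidly convex $\epsilon$-approximation of $C$.*

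*Proof. Reduction to the plane.* Choose $\bar x$ with $F_C(\bar x)\ne E_C(\bar x)$, and $z\in E_C(\bar x)\setminus F_C(\bar x)$. The segment from $z$ to $\bar x$ lies in $\partial C$ and cannot be prolonged beyond $\bar x$ within $C$. So $\bar x$ is an endpoint of an edge of the section of $C$ by the plane spanned by $\bar x$ and $z$.

Every supporting line of the section at $\bar x$ extends to a supporting hyperplane of $C$, and therefore contains $z$. Thus the endpoint is unexposed. Taking this section preserves $\epsilon$-approximations and does not increase size or degree. By the Helton–Vinnikov theorem, it suffices to treat monic pencils in the plane.

*One edge.* Let $\bar x$ be an unexposed endpoint of an edge, and now let $z$ be the midpoint of that edge. Define
$$\psi(s)=\gamma_C(\bar x-sz)+s-1\qquad(s\ge0).$$
This function is convex and nonnegative, and $\psi(0)=0$. It is positive for $s>0$, since $(\bar x-sz)/(1-s)\notin C$ for $0<s<1$. The line of the edge is the only supporting line at $\bar x$, so $\psi'(0)=0$. Hence $\rho=\psi^{-1}$ is concave and semialgebraic, and its Puiseux series begins with $c_0t^\alpha$, where $c_0>0$ and $0<\alpha<1$.

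Let $Q$ be a monic pencil of size $n$ whose spectrahedron $G$ is an $\epsilon$-approximation of $C$. Put $A=Q(\bar x)$ and $B=Q(z)$. Here $B\ne0$, because $G$ is bounded. We have
$$\lambda_{\max}(sB-A)=\gamma_G(\bar x-sz)+s-1\in[\psi(s)-K\epsilon,\ \psi(s)]\qquad(0\le s\le1).\tag{3}$$
For small $t$ and $\epsilon$, the concave function $r$ of Lemma 1 therefore satisfies
$$\rho(t)\le r(t)\le\rho(t+K\epsilon)\le(1+K\epsilon/t)\rho(t).$$

Fix $0<\delta<1/4$, and take $R$ from Lemma 3 with $M\ge1/\delta$. For small $\epsilon$, the difference $D=r-R$ obeys
$$|D(t)|\le K\epsilon t^{\alpha-1}\qquad(0<t\le\epsilon^\delta).\tag{4}$$

*Choice of nodes.* Put
$$\theta=\epsilon^{1-\delta},\qquad q=\lfloor(1-2\delta)^2\ell^2/4\pi^2\rfloor,\qquad I_j=\{\theta e^{2\pi\sqrt\xi}\mid j-\tfrac12\le\xi\le j\}.$$
The intervals $I_1,\dots,I_q$ lie in $(0,\epsilon^\delta]$. On a logarithmic scale, their lengths lie between $\pi/(2\sqrt q)$ and $2$, and their gaps are at least $\pi/(2\sqrt q)$.

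As $D$ is Lipschitz on $I_j$, we can choose $t_j\in I_j$ at which $D'$ exists and is at least its mean over $I_j$. By (4),
$$D'(t_j)\ge-K\sqrt q\,\epsilon\,t_j^{\alpha-2}.$$
For $t_i<t_j$, (4) also gives
$$|(L_D)_{ij}|\le K\sqrt q\,\epsilon\,t_i^{\alpha-1}t_j^{-1}\le K\sqrt q\,\epsilon\,(t_it_j)^{\alpha/2-1}.$$
With $\Delta=\operatorname{Diag}(t_i^{\alpha-2})$, it follows that $L_D\succeq-Kq^{3/2}\epsilon\Delta$. On the other hand, Lemmas 2(a) and 4 give $L_R\succeq cq^{-6}\theta\Delta$.

The ratio $\theta/\epsilon=\epsilon^{-\delta}$ outgrows every power of $q$. For small $\epsilon$, therefore,
$$L_r\succeq\tfrac12L_R\succ0,\qquad L_r\succeq\kappa J,\qquad\kappa=c\,(q^2\epsilon^\delta)^{\alpha-1}\to\infty .$$
Lemma 1 provides a $q$-dimensional subspace $W\subset\mathbb R^n$ on which $v^TQ(z)v\le|v|^2/\kappa$. If $x$ is either endpoint of the edge, then $0\preceq Q(x)\preceq2Q(z)$ and $Q(x)\preceq KI$. Hence
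$$|Q(x)v|\le K\kappa^{-1/2}|v|\qquad(v\in W).\tag{5}$$

*Several edges.* Let $W$ and $W'$ arise from two different edges. The endpoints of these edges affinely span the plane, so $I=Q(0)$ is a fixed linear combination of the values of $Q$ at those endpoints. By (5), $|v^Tv'|=o(1)|v||v'|$ uniformly for $v\in W$ and $v'\in W'$.

For small $\epsilon$ the sum of the $k$ subspaces is thus direct, and $n\ge kq$. Letting $\delta\to0$ completes the proof. □

### 2.4. A CHARACTERIZATION OF FACES

Let $\epsilon_\nu>0$ tend to $0$. Let $Q_\nu$ be monic pencils of sizes $n_\nu$ that define $\epsilon_\nu$-approximations of $C$. The *asymptotic null space* $N(x)$ is the space of bounded sequences $v=(v_\nu)$, with $v_\nu\in\mathbb R^{n_\nu}$, such that $|Q_\nu(x)v_\nu|\to0$. In analogy with [13], put
$$S_1(\bar x)=\{z\mid N(z)\supset N(\bar x)\},$$
$$S_2(\bar x)=\{z\mid v_\nu^TQ_\nu(z)v_\nu\to0\ \ \forall v\in N(\bar x)\}.$$

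THEOREM 2. *Let $C$ be a semialgebraic body, and suppose that*
$$\liminf_{\nu\to\infty}\frac{n_\nu}{\log^2(1/\epsilon_\nu)}<\frac1{4\pi^2}.\tag{6}$$
*Then every face of $C$ is exposed, and for every $\bar x\in C$,*
$$F_C(\bar x)=S_1(\bar x)\cap C=S_2(\bar x)\cap C .$$

*Proof.* Theorem 1 gives exposedness, that is, $F_C(\bar x)=E_C(\bar x)$. Since $0\preceq Q_\nu\preceq KI$ on $C$, we have $S_1(\bar x)\cap C=S_2(\bar x)\cap C$. We show, without using (6), that this set is $E_C(\bar x)$.

Let $v\in N(\bar x)$. The affine functions $x\mapsto v_\nu^TQ_\nu(x)v_\nu$ are uniformly bounded on $C$. Each of their limit points is nonnegative on $C$ and vanishes at $\bar x$, so it vanishes on $E_C(\bar x)$. Thus $E_C(\bar x)\subset S_2(\bar x)$.

Now let $z\in C\setminus E_C(\bar x)$. There is a linear functional $a\le\gamma_C$ with $a(\bar x)=1$ and $a(z)=1-\sigma$, where $\sigma>0$. Hence $\gamma_C(\bar x-sz)+s-1\ge\sigma s$. Take $s=\sqrt{\epsilon_\nu}$. As in (3), for large $\nu$ there is a unit vector $v_\nu$ with
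$$s\,v_\nu^TQ_\nu(z)v_\nu-v_\nu^TQ_\nu(\bar x)v_\nu\ge\sigma s/2 .$$
It follows that $v_\nu^TQ_\nu(\bar x)v_\nu\le Ks\to0$, while $v_\nu^TQ_\nu(z)v_\nu\ge\sigma/2$. So $v\in N(\bar x)$ and $z\notin S_2(\bar x)$. □

For a constant sequence of pencils, the limit in (6) is $0$, and $S_1,S_2$ are the affine spaces of [13]. Theorem 2 then becomes the face formula and the exposedness theorem of that paper. An arbitrary spectrahedron reduces to this case by passing to its affine hull and intersecting with large cubes. We make no claim about the further identity $\operatorname{Aff}F_C(\bar x)=S_1(\bar x)$ of [13] for nonconstant sequences.

## 3. Construction of Approximating Pencils

### 3.1. TWO BUILDING BLOCKS

LEMMA 5. *Given $R\in\mathcal R$ and $q$ nodes, there are positive semidefinite $P_0,P_1\in\mathcal S_q$ and a function $r\ge R$ on $[0,\infty)$ such that, for $u\ge0$ and $v>0$,*
$$vP_0+uP_1-pJ\succeq0\iff p\le v\,r(u/v).$$
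*Moreover, $r(t)\le(1+16\,b(t)^2)R(t)$ whenever $b(t)^2\le1/2$.*

*Proof.* Write $d\mu=\varphi(s)\,ds/s$ and $a_t(s)=t/(s+t)$. Define
$$(P_0)_{ij}=\int a_{t_i}a_{t_j}\,d\mu,\qquad(P_1)_{ij}=\int(1-a_{t_i})(1-a_{t_j})\,\frac{d\mu}s .$$
Let $r(t)$ be the minimum of $\lambda^T(P_0+tP_1)\lambda$ subject to $\sum\lambda_j=1$. The equivalence is then immediate. For such $\lambda$ and $a=\sum\lambda_ja_{t_j}$, completing the square gives
$$\lambda^T(P_0+tP_1)\lambda=R(t)+\int(1+t/s)(a-a_t)^2\,d\mu .$$
So $r\ge R$, with equality at the nodes.

If $t>0$ is not a node, put $\beta=\Pi(\sqrt t)$ and
$$H(s)=\frac{\sqrt t\;w\,(\Pi(w)^{-1}-\Pi(w))}{s+t},\qquad s=-w^2 .$$
Since $\Pi(-w)=\Pi(w)^{-1}$, this is a real rational function of $s$. It vanishes at $0$ and $\infty$. Its poles are simple and lie at the $-t_j$ and at $-t$, where the residue is $t(\beta^{-1}-\beta)$.

Therefore $a=a_t-\beta H/(1-\beta^2)$ is a linear combination of the $a_{t_j}$, and the coefficients sum to $a(0)=1$. For $s>0$ we have $|\Pi(w)|=1$, whence $(1+t/s)H^2\le4a_t$. Thus
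$$r(t)\le R(t)+\frac{4\beta^2}{(1-\beta^2)^2}R(t).\qquad\square$$

The second block treats analytic arcs at a cost that is only linear in $\ell$.

LEMMA 6. *There are absolute constants $\delta_0,K$ with the following property. Let $f$ be holomorphic on $|x-x_0|<4h$ and real on the real axis. Suppose that $f''(x_0)>0$ and $|f''/f''(x_0)-1|\le\delta_0$ on this disc. Let $U$ be the set of points lying on or above every tangent to the graph of $f$ over $[x_0-h,x_0+h]$. Then, for $0<\epsilon<1/2$, some spectrahedron of size at most $K\ell$ contains $U$ and none of the points*
$$(x,\ f(x)-\epsilon h^2f''(x_0)),\qquad|x-x_0|\le h/2 .$$

*Proof.* Rescale so that $x_0=0$, $h=1$ and $f''(0)=2$. Let $u$ and $v$ be the heights of a point above the tangents at $-1$ and $1$. Let $p$ be its depth below the chord over $[-1,1]$. These are affine functions, and on the graph
$$u=(1+x)^2d_1(x),\qquad v=(1-x)^2d_2(x),\qquad p=(1-x^2)d_3(x).$$
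The $d_i$ are second divided differences of $f$, hence averages of $f''/2$. So they are holomorphic and within $\delta_0$ of $1$ for $|x|<4$.

The function
$$\xi(x)=\frac{(1+x)\sqrt{d_1}-(1-x)\sqrt{d_2}}{(1+x)\sqrt{d_1}+(1-x)\sqrt{d_2}}=x+O(\delta_0)$$
fixes $\pm1$. By Rouché's theorem it has a holomorphic inverse on $|\xi|<2$, and this inverse maps $[-1,1]$ onto itself. Express $d_3/\sqrt{d_1d_2}$ as a function $\Psi(\xi)=1+O(\delta_0)$, and set
$$R(t)=\sqrt t\;\Psi\Big(\frac{\sqrt t-1}{\sqrt t+1}\Big).$$
Then $\operatorname{Im}R(-s+i0)=\sqrt s\operatorname{Re}\Psi>0$, so $R\in\mathcal R$. The graph over $(-1,1)$ is the curve $p=vR(u/v)$, with $u/v$ ranging over $(0,\infty)$.

Apply Lemma 5 to $R$ with $q$ nodes in $[1/10,10]$, and take the pencil $vP_0+uP_1-pJ$. By concavity of $R$, the upper side of the tangent with parameter $t$ is
$$p\le v\,(R(t)-tR'(t))+uR'(t).$$
An interior point of $U$ has $u,v>0$. Choosing $t=u/v$ gives $p\le vR(u/v)\le v\,r(u/v)$ at that point. Hence the spectrahedron contains $U$.

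On the graph over $[-\frac12,\frac12]$ we have $u/v\in[1/10,10]$, and therefore $b(u/v)\le(9/11)^q$. For a suitable $q=O(\ell)$, it follows that $v\,r(u/v)<p+2\epsilon$ there. Lowering such a point by $2\epsilon$ decreases $u$ and $v$ and increases $p$ by $2\epsilon$. The new matrix is at most $vP_0+uP_1-(p+2\epsilon)J$, which is not positive semidefinite. □

### 3.2. PLANAR BODIES

Two germs of the boundary, called *branches*, leave each boundary point of a planar body $C$. A branch is *regular* in either of two cases:

- it is straight;
- it lies on an analytic arc of nonzero curvature that continues past the base point, and every tangent to the arc has $C$ on the same side as the arc.

All other branches are *singular*. A semialgebraic body has finitely many singular branches. Two singular branches are *twins* if they leave the ends of an edge tangentially and are mirror images in its perpendicular bisector.

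THEOREM 3. *Let $C$ be a planar semialgebraic body. Let $k'$ be the number of its singular branches, each pair of twins being counted once. Then*
$$\limsup_{\epsilon\to0}\frac{n_C(\epsilon)}{\log^2(1/\epsilon)}\le\frac{k'}{4\pi^2}.$$
*If $k'=0$, then $n_C(\epsilon)=O(\log(1/\epsilon))$.*

*Proof.* Say that a spectrahedron $G\supset C$ *fits* a set $X\subset\partial C$ if each point of $X$ is within $K\epsilon$ of the complement of $G$. The gauge $\gamma_G\le\gamma_C$ has a Lipschitz constant depending only on $C$. So if $G$ fits all of $\partial C$, it is a $K\epsilon$-approximation, and the factor $K$ does not affect the assertions.

Sizes add under intersection. By compactness, it is enough to fit an initial piece of each branch, chosen independently of $\epsilon$. A straight branch needs a half-plane. Any other regular branch needs size $O(\ell)$, by Lemma 6 with a fixed small $h$. This settles the case $k'=0$.

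*A singular branch.* Choose orthonormal coordinates in which $C\subset\{y\ge0\}$ and the branch leaves the origin tangent to the positive $x$-axis. Put $\rho(t)=\max\{x\mid(x,t)\in C\}$. The branch is $x=\rho(y)$. It is not straight, so the leading exponent $\alpha$ of $\rho$ lies in $(0,1)$.

Fix $0<\delta<1/4$. Take $R$ from Lemma 3 on the whole range of heights of $C$, with $M\ge1/(2\delta)$. Apply Lemma 5 with the nodes of Lemma 2 for
$$\theta=\epsilon^{1+\delta},\qquad q=\lceil\ell^2/4\pi^2\rceil .$$
The spectrahedron
$$y\ge0,\qquad P_0+yP_1-xJ\succeq0\tag{7}$$
has size $q+1$. It contains $C$, because $r\ge R\ge\rho$.

Let $\epsilon$ be small and $\epsilon\le t\le\epsilon^{2\delta}$. Lemma 2(b) gives $b(t)^2\le\epsilon/(2t)$, and so $r(t)\le\rho(t)+K\epsilon t^{\alpha-1}$. Since $\rho'(t)\ge ct^{\alpha-1}$ near $0$,
$$\rho(t+K_1\epsilon)-\rho(t)\ge cK_1(1+K_1)^{\alpha-1}\epsilon t^{\alpha-1}.$$
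For a large constant $K_1$ we conclude that $r(t)<\rho(t+K_1\epsilon)$.

A point of the branch with height between $(K_1+1)\epsilon$ and $\epsilon^{2\delta}$ thus leaves (7) when lowered by $K_1\epsilon$. Lower points are within $(K_1+1)\epsilon$ of $\{y<0\}$. Hence (7) fits the part of the branch with $y\le\epsilon^{2\delta}$.

For the remaining part, write the branch as $y=f(x)$. Its Puiseux series gives $f''(x)=c\,x^{1/\alpha-2}(1+o(1))$ as $x\to0$ in a sector around the positive axis. So there are $x_1,\sigma>0$, independent of $\delta$, such that Lemma 6 applies at every $x_0\in(0,x_1]$ with $h=\sigma x_0$ and $h^2f''(x_0)\le1$. The tangents involved support $C$.

The range $\rho(\epsilon^{2\delta})\le x\le x_1$ is covered by $O(1+\delta\ell)$ intervals $|x-x_0|\le h/2$. They contribute size $O(\ell+\delta\ell^2)$, with an implied constant independent of $\delta$.

*Twins.* Let the edge be $[-a,a]\times\{0\}$, with $C\subset\{y\ge0\}$, and put
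$$\rho(t)=\max\{x^2\mid(x,t)\in C\}-a^2 .$$
Both branches satisfy $x^2-a^2=\rho(y)$, and the leading exponent of $\rho$ again lies in $(0,1)$. Repeat the first construction with $x^2-a^2$ in place of $x$. By a Schur complement, (7) becomes
$$y\ge0,\qquad\begin{bmatrix}P_0+yP_1+a^2J&x\mathbf 1\\x\mathbf 1^T&1\end{bmatrix}\succeq0 .$$
This has size $q+2$ and fits both branches up to height $\epsilon^{2\delta}$. Their remaining parts are treated by Lemma 6 as before.

The total size is $k'\ell^2/4\pi^2+O(\delta\ell^2)+o(\ell^2)$. Now let $\delta\to0$. □

We will use the following observation. At a *corner*, meaning a point with more than one supporting line, a branch is regular as soon as it continues to an analytic arc of nonzero curvature. Indeed, in the coordinates above, $C$ satisfies $y\ge c|x|$ for $x\le0$. Tangents to the continuation at points with small negative $x$ have small negative slope and negative intercept, so they lie below $C$.

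### 3.3. COMPARISON OF THE TWO BOUNDS

In the examples below, sets are translated so that the origin is interior.

COROLLARY 1. *For every $m\ge2$ there is a semialgebraic body $C\subset\mathbb R^m$ with an unexposed face and $n_C(\epsilon)\sim\ell^2/4\pi^2$. Both conclusions of Theorem 2 can fail when equality holds in (6).*

*Proof.* The planar set $\{0\le y\le1,\ -1\le x\le\sqrt y\}$ has $k=k'=1$. Taking its product with a cube adds at most $2(m-2)$ to the size. By the proof of Theorem 2, $S_1(\bar x)\cap C=E_C(\bar x)$, which differs from $F_C(\bar x)$ when the latter is unexposed. □

COROLLARY 2. *If $C$ is the Minkowski sum of a disc and a convex polygon with $k$ sides, then $n_C(\epsilon)\sim k\ell^2/4\pi^2$. For the rounded square of [13, Section 3.1], the least error attainable with size $n$ is $e^{-(\pi+o(1))\sqrt n}$.*

*Proof.* There are $k$ edges with unexposed endpoints, and the singular branches form $k$ pairs of twins. Apply Theorems 1 and 3. □

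More generally, $n_C(\epsilon)$ has exact order $\ell^2$ for every planar semialgebraic body with an unexposed point. We do not determine the constant when $k\ne k'$.

COROLLARY 3. *Let $C$ be a planar semialgebraic body whose boundary is analytic with nonzero curvature, except on edges and at corners. Suppose that each curved piece continues past its ends as an analytic arc of nonzero curvature. Then all faces of $C$ are exposed if and only if $n_C(\epsilon)=O(\log(1/\epsilon))$.*

*Proof.* If all faces are exposed, then every endpoint of an edge is a corner. Hence $k'=0$, and Theorem 3 applies. The converse follows from Theorem 1. □

The bodies covered by Theorem 2 go beyond those of [13] and [15]. The body $x^4+y^4+x^2+y^2\le1$ has $k'=0$, so it admits approximations satisfying (6). It is not rigidly convex, since its irreducible boundary quartic has nonreal zeros on the $x$-axis.

Finally, semialgebraicity cannot simply be dropped. Consider the convex hull of $(-1,0)$, $(-1,1)$, $(0,0)$ and the points $(2^{-j},4^{-j})$ for $j\ge0$. The point $(0,0)$ is unexposed, yet polygons already give $n_C(\epsilon)=O(\log(1/\epsilon))$.
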